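\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Direct Proof of the Backward Reachability Conditions with Hard and Soft Integral Quadratic Constraints
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the three theorems of Yin, Seiler and Arcak on inner-approximating the backward reachable set of an uncertain nonlinear system. The setting is theirs: a bounded causal perturbation obeys an integral quadratic constraint (IQC) with a stable filter, the disturbance energy is strictly below a given bound, and closed-loop solutions are taken to exist on the horizon. For hard IQCs, the proof consists of differentiating one scalar function, with no exit time and no argument by contradiction. For soft IQCs accompanied by a Kalman--Yakubovich--Popov matrix inequality, a change of variables turns the theorem into an instance of the hard one. No external lemma on IQCs is used, and the matrix inequality need not be strict.
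\end{abstract}

\section{Introduction}
A state lies in the backward reachable set (BRS) if an admissible control steers it into a prescribed target at a prescribed time. A certified subset of the BRS therefore tells a designer from where a maneuver can safely begin.

The BRS can be characterized by Hamilton--Jacobi equations \cite{Mitchell} and bounded from outside with occupation measures \cite{Henrion}. Yin, Seiler and Arcak \cite{YSA} bound it from inside when the model contains a perturbation described by an integral quadratic constraint (IQC) \cite{MR}. Their Theorem~1 treats hard IQCs, and their Theorem~2 adds actuator uncertainty. Their Theorem~3 treats soft IQCs, given a solution of a Kalman--Yakubovich--Popov (KYP) matrix inequality.

Any proof of these results faces two obstacles. The first is that the dissipation inequality is assumed only on a sublevel set, while the trajectory is not known beforehand to stay there. In \cite{YSA} and in the related paper \cite{YPAS}, this is handled by constructing a first exit time and reaching a contradiction. (The proof of a recent region of attraction result \cite[Thm.~2]{JSA} leaves this step implicit.) The second is that a soft IQC constrains only an infinite-horizon integral. For this, \cite{YSA} imports a finite-horizon bound from \cite{FSV}, invokes the exit-time argument again for a different sublevel set, and integrates once more. Other routes from soft to finite-horizon constraints go through spectral factorizations, Riccati equations or dynamic games \cite{Goh, Seiler, SV}.

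In this paper, all three theorems are obtained from one monotonicity computation. There are three simplifications. First, the squared positive part of a scalar margin is nondecreasing on the whole horizon, wherever the trajectory goes, so no exit time is needed. Second, that computation is indifferent to the structure of the controller, so actuator uncertainty needs no further argument. Third, the soft IQC conditions of \cite{YSA} are shown to \emph{be} the hard IQC conditions for another output of the same filter. Thus the soft case requires no second analysis of the closed loop.

The ingredients have precedents. Differentiating a squared positive part is Stampacchia's truncation device for maximum principles; see \cite{Brezis}. The running IQC integral serves as an extra state in \cite{RGH}. Altering the future input of a causal operator to get a finite-horizon inequality is an established idea \cite{Goh, Seiler}, explained in \cite[Sec.~3]{CS}. Inequality \eqref{eq:hardness} below, which is proved in this way, is a non-strict version of the bound of \cite{FSV} in other variables. Identity \eqref{eq:identity} appears for a Riccati solution in \cite[Eq.~(22)]{SV}, and \cite{KL} reduces a dissipativity-based stability theorem to hard IQC theory. The contribution here is the shorter, self-contained route to the theorems of \cite{YSA}.

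Section~\ref{sec:hard} sets up the problem and proves the hard IQC theorem. Sections~\ref{sec:act} and~\ref{sec:soft} deduce the results for actuator uncertainty and soft IQCs. Section~\ref{sec:ex} works through two small examples, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $\mathbb{S}^n$ for the real symmetric matrices of order $n$, and $\mathcal{L}_2$, $\mathcal{L}_2[0,T]$ for the square integrable signals on $[0,\infty)$ and $[0,T]$. The norm on the latter space is $\norm{\cdot}_{2,[0,T]}$. An operator is causal if, for every $t$, inputs that agree on $[0,t]$ produce outputs that agree on $[0,t]$. A causal operator on $\mathcal{L}_2$ thus also acts on $\mathcal{L}_2[0,T]$, through any extension of its input. Let $s_+ := \max(s,0)$; the function $s \mapsto s_+^2$ is $\mathcal{C}^1$ with derivative $2s_+$. Finally,
\begin{align*}
&KYP(Y,A,B,C,D,M) \\
&\quad := \begin{bmatrix} A^\top Y + YA & YB \\ B^\top Y & 0\end{bmatrix}
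+ \begin{bmatrix} C^\top \\ D^\top \end{bmatrix} M \begin{bmatrix} C & D\end{bmatrix}.
\end{align*}

\section{Backward Reachability under Hard IQCs}\label{sec:hard}
\subsection{Problem Setup}
The plant has state $x_G$, control $u$ and disturbance $d$, and is in feedback with a bounded causal operator $\Delta: \mathcal{L}_2 \to \mathcal{L}_2$:
\begin{subequations}\label{eq:plant}
\begin{align}
\dot x_G &= f(x_G,w,d) + g(x_G,w,d)u, \\
v &= h(x_G,w,d,u), \qquad w = \Delta(v).
\end{align}
\end{subequations}
Both controllers used in \cite{YSA} have the form
\begin{align}\label{eq:ctrl}
u = k(t,x_G,\tilde x), \quad \dot{\tilde x} = \tilde k(t,x_G,\tilde x), \quad \tilde x(0) = 0,
\end{align}
where $\tilde x$ is absent for static feedback. Fix a horizon $T>0$, a target $X_T$, a set $U$ of admissible control values, and numbers $R>0$ and $\gamma \in \R$.

\begin{assumption}\label{ass:main}
(i) The disturbance obeys $\norm{d}_{2,[0,T]} < R$. (ii) For the initial states and disturbances considered, \eqref{eq:plant}--\eqref{eq:ctrl} has a solution on $[0,T]$. That is, the states are absolutely continuous, $v,w \in \mathcal{L}_2[0,T]$, and the equations hold almost everywhere.
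\end{assumption}

Part (ii) is implicit in \cite{YSA}, whose definition of the BRS refers to the solution at time $T$. It cannot be derived from the other hypotheses; see Section~\ref{sec:escape}. Uniqueness is not required.

\begin{definition}
A set of initial states is an \underline{inner-approximation to the BRS} under \eqref{eq:ctrl} if every solution starting in it, with $\norm{d}_{2,[0,T]}<R$, satisfies $u(t) \in U$ for all $t \in [0,T]$ and $x_G(T) \in X_T$.
\end{definition}

\subsection{Integral Quadratic Constraints}
Let $\Psi$ be a stable filter, meaning that $A_\psi$ is Hurwitz in
\begin{subequations}\label{eq:filter}
\begin{align}
\dot x_\psi &= A_\psi x_\psi + B_{\psi1} v + B_{\psi2} w, \quad x_\psi(0) = 0, \label{eq:filterstate}\\
z &= C_\psi x_\psi + D_{\psi1} v + D_{\psi2} w.
\end{align}
\end{subequations}
Here $x_\psi(t) \in \R^{n_\psi}$ and $z(t) \in \R^{n_z}$. If $v,w \in \mathcal{L}_2$, then $x_\psi, \dot x_\psi, z \in \mathcal{L}_2$. In that case $x_\psi(t) \to 0$ as $t \to \infty$, because $x_\psi^\top x_\psi$ and its derivative are both integrable.

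\begin{definition}
Let $M \in \mathbb{S}^{n_z}$, and consider the inequality
\begin{align}\label{eq:iqc}
\int_0^t z^\top M z \, d\tau \ge 0 \quad \forall v \in \mathcal{L}_2, \ w = \Delta(v).
\end{align}
We write $\Delta \in$ HardIQC$(\Psi,M)$ if it holds for every $t \in [0,T]$, and $\Delta \in$ SoftIQC$(\Psi,M)$ if it holds for $t = \infty$.
\end{definition}

\subsection{Robust Backward Reachability}
Stack the states as $x := [x_G; x_\psi; \tilde x] \in \R^n$. Eliminating $u$ and $v$ from \eqref{eq:plant}--\eqref{eq:filter} gives
\begin{align*}
\dot x = F(t,x,w,d), \qquad z = H(t,x,w,d).
\end{align*}
For a $\mathcal{C}^1$ function $V: \R \times \R^n \to \R$, consider the following conditions at a point $(t,x) \in [0,T] \times \R^n$:
\begin{subequations}\label{eq:cond}
\begin{align}
&\partial_t V + \partial_x V \cdot F + z^\top M z \le d^\top d \quad \forall (w,d), \label{eq:diss}\\
&k(t,x_G,\tilde x) \in U, \label{eq:input}\\
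&x_G \in X_T \ \text{ if } t = T. \label{eq:target}
\end{align}
\end{subequations}
The set to be certified is
\begin{align*}
X_0(V) := \{\xi : V(0,[\xi;0;0]) \le \gamma\}.
\end{align*}

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{ass:main} holds and $\Delta \in$ HardIQC$(\Psi,M)$. If a $\mathcal{C}^1$ function $V$ satisfies \eqref{eq:cond} wherever $V(t,x) \le \gamma + R^2$, then $X_0(V)$ is an inner-approximation to the BRS under \eqref{eq:ctrl}.
\end{theorem}

\begin{proof}
Along a solution starting in $X_0(V)$, define the margin
\begin{align*}
m(t) := {}& \gamma + R^2 - V(t,x(t)) \\
& - \int_0^t z^\top M z \, d\tau - \int_t^T d^\top d \, d\tau .
\end{align*}
It is absolutely continuous, $m(0) \ge R^2 - \norm{d}_{2,[0,T]}^2 > 0$, and since both integrals are nonnegative,
\begin{align}\label{eq:margin}
V(t,x(t)) \le \gamma + R^2 - m(t).
\end{align}
So \eqref{eq:diss}, which reads $\dot m \ge 0$, applies wherever $m > 0$. Consequently
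\begin{align}\label{eq:key}
\frac{d}{dt}\, m_+^2 = 2 m_+ \dot m \ge 0 \quad \text{a.e. on } [0,T].
\end{align}
Hence $m > 0$ on $[0,T]$. By \eqref{eq:margin}, conditions \eqref{eq:input} and \eqref{eq:target} hold along the solution.
\end{proof}

Theorem~1 of \cite{YSA} is the case in which $\tilde x$ is absent, $h$ does not involve $u$, and $U$ is a polytope.

\section{The Case of Actuator Uncertainty}\label{sec:act}
When $v$ depends on $u$, the controller in \cite{YSA} is $u = \tilde x$, $\dot{\tilde x} = \tilde k$, and the target condition is imposed only for $\tilde x \in U$. For a polytope $U$, the next statement is their Theorem~2.

\begin{theorem}\label{thm:act}
Suppose that Assumption~\ref{ass:main} holds, $\Delta \in$ HardIQC$(\Psi,M)$, and $k(t,x_G,\tilde x) = \tilde x$. Let a $\mathcal{C}^1$ function $V$ satisfy \eqref{eq:diss} and \eqref{eq:input} wherever $V(t,x) \le \gamma + R^2$, and let \eqref{eq:target} hold at those of these points that have $\tilde x \in U$. Then $X_0(V)$ is an inner-approximation to the BRS under \eqref{eq:ctrl}.
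\end{theorem}

\begin{proof}
By \eqref{eq:input}, all of these points have $\tilde x \in U$, so Theorem~\ref{thm:hard} applies.
\end{proof}

\section{Backward Reachability under Soft IQCs}\label{sec:soft}
The soft IQC theorem involves two functions: $V$ appears in the dissipation inequality, and $\mathcal{V}$ defines the region where it is imposed. Moving the derivative of $V - \mathcal{V}$ into the IQC leaves a single function, and at the same time makes the IQC hard.

\begin{theorem}\label{thm:soft}
Suppose that Assumption~\ref{ass:main} holds, $\Delta \in$ SoftIQC$(\Psi,M)$, and $Y \in \mathbb{S}^{n_\psi}$ satisfies
\begin{align}\label{eq:kyp}
KYP(Y,A_\psi,B_{\psi2},C_\psi,D_{\psi2},M) \preceq 0.
\end{align}
Let $V$ be $\mathcal{C}^1$ and put $\mathcal{V} := V - x_\psi^\top Y x_\psi$. If $V$ satisfies \eqref{eq:cond} wherever $\mathcal{V}(t,x) \le \gamma + R^2$, then $X_0(V)$ is an inner-approximation to the BRS under \eqref{eq:ctrl}.
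\end{theorem}

\begin{proof}
Let $\hat\Psi$ be the filter \eqref{eq:filterstate} with output $\hat z := [x_\psi; v; w]$, and define the symmetric matrix $\hat M$ by
\begin{align}\label{eq:identity}
\hat z^\top \hat M \hat z = {}& z^\top M z \nonumber \\
& + 2x_\psi^\top Y (A_\psi x_\psi + B_{\psi1} v + B_{\psi2} w).
\end{align}
The last term is $\partial_x (V - \mathcal{V}) \cdot F$, so \eqref{eq:diss} is unchanged when $(V,z,M)$ is replaced by $(\mathcal{V}, \hat z, \hat M)$. Also $X_0(\mathcal{V}) = X_0(V)$. The claim is therefore Theorem~\ref{thm:hard} for $\mathcal{V}$, provided that $\Delta \in$ HardIQC$(\hat\Psi,\hat M)$.

To check this, fix $t$ and $v \in \mathcal{L}_2$, with $w = \Delta(v)$. By causality we may take $v = 0$ after time $t$. For $v=0$, \eqref{eq:identity} is the quadratic form in $[x_\psi; w]$ of the matrix in \eqref{eq:kyp}, and so is nonpositive. Hence
\begin{align}\label{eq:hardness}
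\int_0^t \hat z^\top \hat M \hat z \, d\tau &\ge \int_0^\infty \hat z^\top \hat M \hat z \, d\tau \nonumber \\
&= \int_0^\infty z^\top M z \, d\tau \ge 0.
\end{align}
The equality holds because the last term of \eqref{eq:identity} is the time derivative of $x_\psi^\top Y x_\psi$, and $x_\psi$ vanishes at $0$ and at $\infty$.
\end{proof}

Theorem~3 of \cite{YSA} is the case in which $k = \tilde x$, $U$ is a polytope, and \eqref{eq:kyp} is strict, with $Y$ called $Y_{22}$. Its target condition is restricted to $\tilde x \in U$, which is automatic by \eqref{eq:input}, as in Theorem~\ref{thm:act}.

The substitution also bears on computation. In the sum-of-squares constraints of \cite[Sec.~IV]{YSA}, $Y$ multiplies the S-procedure certificates, and their Algorithm~2 holds $(M,Y)$ fixed in one of its two alternating steps. If $\mathcal{V}$ replaces $V$ as the unknown, then $(M,Y)$ enters those constraints only through
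\begin{align*}
\hat M = KYP(Y, A_\psi, [B_{\psi1} \ B_{\psi2}], C_\psi, [D_{\psi1} \ D_{\psi2}], M).
\end{align*}
This matrix and the one in \eqref{eq:kyp} are linear in $(M,Y)$, so the pair can remain free in both steps.

\section{Examples}\label{sec:ex}
Neither example is needed for the proofs.

\subsection{A Soft IQC Made Hard}
Let $w = \delta v$ for a constant $|\delta| < 1$, and let $T \ge 1$. Take the filter $\dot x_1 = -x_1 + v$, $\dot x_2 = -x_2 + w$, $z = [x_1;x_2;v;w]$, with
\begin{align*}
z^\top M z = (v^2 - 8x_1 v + 8x_1^2) - (w^2 - 8x_2 w + 8x_2^2).
\end{align*}
Since $x_2 = \delta x_1$,
\begin{align*}
\int_0^t z^\top M z \, d\tau = (1-\delta^2)\Big( \int_0^t v^2 \, d\tau - 4x_1(t)^2 \Big).
\end{align*}
Letting $t \to \infty$ gives the soft IQC. The hard IQC fails: for $v = 1$ on $[0,1]$ and $t=1$, the second factor is $1 - 4(1-e^{-1})^2 < 0$. With $Y = \mathrm{diag}(4,-4)$, the matrix in \eqref{eq:kyp} is $\mathrm{diag}(0,0,-1)$, and \eqref{eq:identity} becomes $\hat z^\top \hat M \hat z = v^2 - w^2$, the usual hard IQC for a gain bound.

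\subsection{Existence of Solutions}\label{sec:escape}
Take $\dot x_G = x_G^2$, $X_T = \R$, $U = [-1,1]$ and $\gamma = 0$, with $h$, $\Delta$, $k$, $M$ and $V$ all zero. Conditions \eqref{eq:cond} hold everywhere and $X_0(V) = \R$, yet the solution from any $\xi > 1/T$ escapes before time $T$. Assumption~\ref{ass:main}(ii) is thus needed both here and in \cite{YSA}.

\section{Conclusions}\label{sec:concl}
For solutions that exist on the horizon, the hard IQC reachability conditions of \cite{YSA} are justified by the single inequality \eqref{eq:key}. The actuator uncertainty theorem is a special case. So is the soft IQC theorem, because adding the derivative of $x_\psi^\top Y x_\psi$ to the integrand makes the IQC hard whenever $Y$ satisfies \eqref{eq:kyp}.

\end{document}
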